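\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}_d}
\newcommand{\Dir}{\mathrm{Dir}}
\DeclareMathOperator{\tr}{tr}

\title{A Note on the Dirichlet Gradient Estimator\\ and the Mean Value Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of the results of Zrnic and Mazumdar on zeroth-order optimization over the probability simplex. The mean value theorem, applied between the query point and its expectation, shows that the mean of their estimator is exactly a matrix-weighted average of nearby gradients. Their error bound follows in one line, with a smaller constant, and a single calculation then gives the $\mathcal O(T^{-1/4})$ rate for both projected gradient descent and exponential weights.
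\end{abstract}

\section{Introduction}

In distributionally robust optimization, model calibration, and the search for mixed strategies in games, the decision variable is a probability vector. The objective is often a black box that returns function values and accepts only probability vectors as inputs; see \citet{lam} for examples. Its gradient must then be estimated without leaving the simplex.

The usual estimators (e.g.~\cite{flaxman,duchi}) perturb the current point in a random direction of $\R^d$, and so do not respect this constraint. \citet{lam} instead mix the current point with a random probability vector whose law is tailored to that point. They bound the bias by a Taylor expansion, assuming a Lipschitz Hessian. \citet{zm}, whose results we reprove, mix with a fixed symmetric Dirichlet vector and assume only a Lipschitz gradient. They expand the objective at the current point, control the remainder with a two-sided quadratic bound, and then analyze two algorithms separately. We know of no other proof for their estimator. The general mirror descent theorem of \citet{hu} turns bias $\mathcal O(\delta)$ and variance $\mathcal O(\delta^{-2})$ into the same rate, but it takes the bias bound as a hypothesis.

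This note replaces the expansion by an exact identity. In Section~\ref{sec:estimator} we derive the identity and read off the error bound \cite[Theorem~2.1 and Corollary~2.2]{zm}. In Section~\ref{sec:algos} we deduce the convergence results \cite[Lemmas~3.1 and~3.2, Theorem~3.3]{zm}, for the same algorithms and the same parameters. No result of \cite{zm} is assumed.

To be precise, let $\Delta_d\subset\R^d$ be the probability simplex, with $d\geq2$, and let $f:\Delta_d\to\R$. Fix $\alpha>0$ and $\delta\in(0,1)$. Write $\one$ for the all-ones vector, $P_d=I_d-\frac1d\one\one^\top$, and $C=d(\alpha d+1)$. At a point $x\in\Delta_d$, the estimator draws $u$ from the Dirichlet distribution $\Dir(\alpha\one)$ and returns
\begin{equation}
\label{eq:estimator}
\tilde g=\frac{C}{\delta}f(y)\,v,\quad\text{where } y=(1-\delta)x+\delta u \text{ and } v=P_du=u-\tfrac1d\one.
\end{equation}
Our observation is that $f(y)$ should be compared with $f(\E y)$ rather than with $f(x)$. The increment $y-\E y=\delta v$ is a multiple of the very vector that appears in \eqref{eq:estimator}, and this gives
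\begin{equation}
\label{eq:identity}
\E\tilde g=\E\left[Cvv^\top\nabla f(\xi)\right]
\end{equation}
for a random point $\xi$ close to $x$. The weight $Cvv^\top$ has mean $P_d$, and its norm equals its trace. The covariance of $u$ therefore supplies the main term, the bound on the bias, and the bound on the second moment. We need neither the quadratic remainder bound \cite[Lemma~4.2]{zm}, nor the pointwise bound on $\|P_du\|$ \cite[Lemma~4.1(d)]{zm}, nor a term to compensate for the query being off center. The bound on the bias of $\tilde g$ also improves, from $2d(\alpha d+1)\beta\delta$ to $\sqrt2(d-1)\beta\delta$, where $\beta$ is the smoothness constant.

The tools themselves are old. Subtracting a constant from $f(y)$ is the baseline device of \citet{williams}, and writing a difference as a derivative at an intermediate point is a familiar step for randomized difference schemes such as that of \citet{chen}. In \cite{lam} the query is centered at $x$ by construction, and the bias bound is likewise linear in $d$. The two one-step inequalities of Section~\ref{sec:algos} are classical; we credit them there and prove them in full.

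\section{The gradient estimator}
\label{sec:estimator}

We prove identity \eqref{eq:identity} and the resulting error bound in Theorem~\ref{thm:bias}. Corollary~\ref{cor:direction} restates the bound in the form that the algorithms use.

All vector norms are Euclidean. We take $f$ to be differentiable on the simplex, in the sense that $f(x')=f(x)+\nabla f(x)^\top(x'-x)+o(\|x'-x\|)$ as $x'\to x$ within $\Delta_d$. We call $f$ $\beta$-smooth if
\begin{equation}
\tag{A1}
\label{eq:smooth}
\|\nabla f(x)-\nabla f(x')\|\leq\beta\|x-x'\|\quad\text{for all }x,x'\in\Delta_d.
\end{equation}
Points of $\Delta_d$ are at most $\sqrt2$ apart, since $\|x-x'\|^2\leq\|x\|^2+\|x'\|^2\leq2$. Of the Dirichlet distribution we use only the standard mean and covariance, recalled in Lemma~\ref{lemma:moments}:
\begin{equation}
\label{eq:moments}
\E v=0,\qquad C\,\E vv^\top=P_d,\qquad\text{and hence}\qquad C\,\E\|v\|^2=\tr P_d=d-1.
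\end{equation}

\begin{theorem}[Bias of the estimator]
\label{thm:bias}
Let $f$ satisfy \eqref{eq:smooth}. For every $x\in\Delta_d$, $\alpha>0$ and $\delta\in(0,1)$, the estimator \eqref{eq:estimator} satisfies
$$\|\E\tilde g-P_d\nabla f(x)\|\leq\sqrt2\,(d-1)\beta\delta.$$
In particular, after division by $C$,
$$\left\|\E\left[\frac1\delta f((1-\delta)x+\delta u)P_du\right]-\frac{P_d\nabla f(x)}{d(\alpha d+1)}\right\|\leq\frac{\sqrt2\,\beta\delta}{\alpha d+1}\leq2\beta\delta.$$
\end{theorem}

\begin{proof}
The points $y$ and $\E y$ differ by $\delta v$, and both lie in the convex set $(1-\delta)x+\delta\Delta_d\subseteq\Delta_d$. Every point of this set is within $\sqrt2\,\delta$ of $x$. By the mean value theorem,
$$f(y)=f(\E y)+\delta\,v^\top\nabla f(\xi)\quad\text{for some }\xi\in\Delta_d\text{ with }\|\xi-x\|\leq\sqrt2\,\delta.$$
Multiply by $Cv/\delta$ and take expectations. The constant $f(\E y)$ drops out because $\E v=0$, which leaves \eqref{eq:identity}.\footnote{No measurable choice of $\xi$ is needed: it enters only through $v^\top\nabla f(\xi)=(f(y)-f(\E y))/\delta$, a continuous function of $u$.} Hence, by \eqref{eq:moments} and \eqref{eq:smooth},
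\[
\|\E\tilde g-P_d\nabla f(x)\|=\left\|\E\left[Cvv^\top\big(\nabla f(\xi)-\nabla f(x)\big)\right]\right\|\leq\sqrt2\,\beta\delta\cdot C\,\E\|v\|^2=\sqrt2\,(d-1)\beta\delta.\qedhere
\]
\end{proof}

Along directions within the simplex, the matrix $P_d$ has no effect.

\begin{corollary}[Bias along feasible directions]
\label{cor:direction}
In the setting of Theorem~\ref{thm:bias}, every $z\in\Delta_d$ satisfies
$$\left|(\E\tilde g-\nabla f(x))^\top(x-z)\right|\leq2(d-1)\beta\delta.$$
\end{corollary}

\begin{proof}
The vectors $\nabla f(x)$ and $P_d\nabla f(x)$ differ by a multiple of $\one$, which is orthogonal to $x-z$. Now apply Theorem~\ref{thm:bias} and $\|x-z\|\leq\sqrt2$.
\end{proof}

\section{The zeroth-order algorithms}
\label{sec:algos}

Both algorithms start from a fixed $x_1\in\Delta_d$ and use a step size $\eta>0$. In round $t$ they form the estimator \eqref{eq:estimator} at $x_t$ with a fresh independent draw $u_t$; call the result $\tilde g_t$. Fix a comparison point $z\in\Delta_d$. Lemmas~\ref{lemma:pgd} and~\ref{lemma:ew} give each algorithm a potential $V\geq0$ such that
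\begin{equation}
\label{eq:step}
V(x_{t+1})\leq V(x_t)-\eta\,\tilde g_t^\top(x_t-z)+\frac{\eta^2}{2}\|\tilde g_t\|^2.
\end{equation}
This inequality is deterministic and holds whatever the vector $\tilde g_t$ is. Theorem~\ref{thm:rate} then treats the two algorithms together.

\subsection{Projected gradient descent}

With $\Pi_{\Delta_d}$ the Euclidean projection onto the simplex, the update is
\begin{equation}
\tag{PGD}
\label{eq:PGD}
x_{t+1}=\Pi_{\Delta_d}(x_t-\eta\tilde g_t).
\end{equation}
The potential is the one used by \citet{zinkevich}.

\begin{lemma}[One projected step]
\label{lemma:pgd}
The update \eqref{eq:PGD} satisfies \eqref{eq:step} with $V(x)=\frac12\|x-z\|^2$.
\end{lemma}

\begin{proof}
Projecting onto a closed convex set that contains $z$ does not increase the distance to $z$. Thus $V(x_{t+1})\leq\frac12\|x_t-z-\eta\tilde g_t\|^2$, and expanding the square gives \eqref{eq:step}.
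\end{proof}

\subsection{Exponential weights}

Here the update is
\begin{equation}
\tag{EW}
\label{eq:EW}
x_{t+1,i}=\frac{x_{t,i}\exp(-\eta\tilde g_{t,i})}{\sum_{j}x_{t,j}\exp(-\eta\tilde g_{t,j})},\qquad i=1,\dots,d.
\end{equation}
An entry that starts at zero stays at zero, so we take $x_1$ to have positive entries, as is implicit in \cite[Lemma~3.2]{zm}. The next proof is the standard one \cite[Chapter~2]{cbl}, with the variance argument for Hoeffding's lemma \cite[Lemma~2.2]{blm} written out. Unlike the argument in \cite{zm}, it does not require $\eta\tilde g_t$ to be small.

\begin{lemma}[One multiplicative step]
\label{lemma:ew}
The update \eqref{eq:EW} satisfies \eqref{eq:step} with $V(x)=\sum_iz_i\log(1/x_i)$.
\end{lemma}

\begin{proof}
Let $\varphi(s)=\log\sum_jx_{t,j}\exp(-s\tilde g_{t,j})$, so that $V(x_{t+1})=V(x_t)+\eta\,\tilde g_t^\top z+\varphi(\eta)$. We have $\varphi(0)=0$ and $\varphi'(0)=-\tilde g_t^\top x_t$. The second derivative $\varphi''(s)$ is the variance of $\tilde g_{t,j}$ when $j$ is drawn with probability proportional to $x_{t,j}\exp(-s\tilde g_{t,j})$, so it is at most $\|\tilde g_t\|^2$. Hence $\varphi(\eta)\leq-\eta\,\tilde g_t^\top x_t+\frac{\eta^2}{2}\|\tilde g_t\|^2$.
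\end{proof}

\subsection{Convergence of both algorithms}

Let $B=\max_{\Delta_d}|f|$, which is finite by continuity. Set $R=1$ for \eqref{eq:PGD} and $R=\max_i\log(1/x_{1,i})$ for \eqref{eq:EW}, so that $V(x_1)\leq R$ for every $z$.

\begin{theorem}[Rate of convergence]
\label{thm:rate}
Let $f$ satisfy \eqref{eq:smooth}. For all $T\geq1$, $\alpha>0$, $\eta>0$ and $\delta\in(0,1)$, both \eqref{eq:PGD} and \eqref{eq:EW} satisfy
$$\max_{z\in\Delta_d}\frac1T\sum_{t=1}^T\E\,\nabla f(x_t)^\top(x_t-z)\leq\varepsilon_T:=\frac{R}{\eta T}+\frac{\eta C(d-1)B^2}{2\delta^2}+2(d-1)\beta\delta.$$
If $f$ is also convex, then the average $\bar x_T=\frac1T\sum_{t=1}^Tx_t$ satisfies
$$\E f(\bar x_T)-\min_{\Delta_d}f\leq\varepsilon_T.$$
For $\eta\propto\frac{T^{-3/4}}{d(\alpha d+1)}$ and $\delta\propto T^{-1/4}$, we have $\varepsilon_T=\mathcal O(T^{-1/4})$.
\end{theorem}

\begin{proof}
Fix $z\in\Delta_d$. Since $u_t$ is independent of $x_t$, Corollary~\ref{cor:direction} applies conditionally on $x_t$. Together with \eqref{eq:step}, it gives
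\begin{align*}
\E\,\nabla f(x_t)^\top(x_t-z)&\leq\E\,\tilde g_t^\top(x_t-z)+2(d-1)\beta\delta\\
&\leq\frac{\E[V(x_t)-V(x_{t+1})]}{\eta}+\frac\eta2\,\E\|\tilde g_t\|^2+2(d-1)\beta\delta.
\end{align*}
By \eqref{eq:moments}, $\E\|\tilde g_t\|^2\leq(CB/\delta)^2\,\E\|v\|^2=C(d-1)B^2/\delta^2$. The differences of $V$ sum to $V(x_1)-V(x_{T+1})\leq R$, so averaging over $t$ proves the first claim. If $f$ is convex, the second claim follows by taking $z$ to be a minimizer in
$$f(\bar x_T)-f(z)\leq\frac1T\sum_{t=1}^T\big(f(x_t)-f(z)\big)\leq\frac1T\sum_{t=1}^T\nabla f(x_t)^\top(x_t-z).$$
With the stated $\eta$ and $\delta$, each of the three terms of $\varepsilon_T$ is a constant multiple of $T^{-1/4}$.
\end{proof}

\section{Auxiliary lemma}

For completeness we verify the textbook formulas behind \eqref{eq:moments}.

\begin{lemma}[Dirichlet moments]
\label{lemma:moments}
If $u\sim\Dir(\alpha\one)$, then $\E u=\frac1d\one$ and $\mathrm{Cov}(u)=P_d/C$.
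\end{lemma}

\begin{proof}
The Dirichlet density with parameters $a_1,\dots,a_d$ is $\prod_ku_k^{a_k-1}$ divided by $\prod_k\Gamma(a_k)/\Gamma(\sum_ka_k)$. Raising $a_i$ by one multiplies this normalizing constant by $a_i/\sum_ka_k$. Doing so once, and then twice, gives
$$\E u_i=\frac1d,\qquad\E u_iu_j=\frac1d\cdot\frac{\alpha+(I_d)_{ij}}{\alpha d+1}=\frac{\alpha+(I_d)_{ij}}{C}.$$
Subtracting $1/d^2=(\alpha+1/d)/C$ from the second expression leaves $(P_d)_{ij}/C$.
\end{proof}

\end{document}
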